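# Two Axioms of Induction Characterize σ-Additivity for Forgetful Processes

Claude

*Autonomous unpublished manuscript*

This article asks when countable additivity follows from principles of inductive inference about binary data. We state two principles. Doubt about any universal hypothesis eventually vanishes, and the same evidence eventually supports the same conclusions, whatever preceded it. A finitely additive belief on the Borel sets is σ-additive if and only if it obeys both, provided its forecasts are *forgetful*: roughly, the remote future does not preserve the date and the entire past. No weaker condition on the forecasts suffices. Stationary processes, finite Markov chains, and all their mixtures are forgetful. Under forgetfulness and the second principle, we compute exactly the error that no countable body of evidence can remove. For stationary beliefs, the first principle alone is equivalent to σ-additivity, and so is the Blackwell-Dubins merging property.

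## 1. Introduction

A σ-additive Bayesian is sure that data will lead her to the truth. Critics take this confidence to show that σ-additivity is a substantive assumption about induction. We ask which assumption it is.

Pomatto and Sandroni (2018) answer this question for a countable list of deterministic laws, each with positive probability. Their Structure Theorem says that an agent expects each law to be confirmed by its instances exactly when her beliefs are σ-additive on the algebra generated by the laws and the finite histories. They leave open the problem of finding a counterpart for stochastic data.

There is an obstacle. Confidence in learning does not imply σ-additivity, even when it extends to every Borel hypothesis. Some merely finitely additive probabilities merge with every compatible opinion (Pomatto, Al-Najjar, and Sandroni 2014). So σ-additivity must contain something besides the expectation that doubt will vanish.

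We identify the missing ingredient as a principle of uniformity. An agent, Ann, opens an inquiry on some date, about a hypothesis that concerns only the outcomes from then on. She could have opened the same inquiry on another date, after another past. We call her view *uniform* if the two inquiries, when they receive the same data, approach the same conclusion. We call her view *decisive* if she expects her probability for each universal hypothesis to approach 0 or 1. Neither axiom requires the future to resemble the past, since every σ-additive probability satisfies both.

Our main result is a converse. If Ann's forecasts of finite histories are forgetful, then the two axioms imply σ-additivity on all Borel sets. Her forecasts may mix uncountably many stochastic laws, and countably many deterministic laws of positive probability may be added. The role of forgetfulness is exact. For arbitrary forecasts, the largest failure of σ-additivity that the axioms permit equals the probability that the path keeps a record of its own past.

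Two further results follow from the proof. First, for a uniform view with forgetful forecasts, a failure of σ-additivity of size δ produces an irreducible error of exactly δ/2 about universal hypotheses. This error survives the answers to any countable list of Borel questions. Second, for stationary views, and for exchangeable views under a proviso on the two constant paths, decisiveness alone is equivalent to σ-additivity. Among these views, the conclusion of the Blackwell-Dubins theorem holds only under σ-additivity.

The article belongs to the discussion of Bayesian convergence in Juhl and Kelly (1994), Kelly (1996), Belot (2013), and Elga (2016). Besides the two papers already cited, the closest work is Nielsen (2021), as corrected by Khan, Pedersen, and Stinchcombe (2026) and continued by Li (2026). These authors compare modes of convergence to the truth and show that even almost uniform convergence is compatible with mere finite additivity. We use only convergence in probability, and only for closed sets. Classical routes to σ-additivity go through monotone continuity (Villegas 1964) or conglomerability (Schervish, Seidenfeld, and Kadane 1984). Our axioms concern the posteriors that Ann forms after finitely many observations.

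The proof borrows several ideas. Its use of parity descends from Sierpiński (1938). Lemma 2 is a continuous, almost-everywhere form of the hyperfiniteness of tail equivalence (Dougherty, Jackson, and Kechris 1994), proved with the window-minimum rule of Schleimer, Wilkerson, and Aiken (2003). Lemma 3 is a form of the known principle that nonsmooth hyperfinite relations carry nontrivial cocycles (see Schmidt 1977). Links between failures of continuity and nonseparability appear in Feldman and Fell (1957) for operator algebras and in Douglas (1965) for invariant means. We prove the versions that we need.

## 2. Basic Concepts and Results

### 2.1. Views and Forecasts

Let $\Omega=\{0,1\}^\infty$ be the set of *paths*, with the product topology and the Borel σ-algebra $\mathcal B$. The shift $S$ deletes the first outcome of a path. A *word* is a finite, possibly empty, string of outcomes. For a word $u$, a path $z$, and a set $E$, we write $uz$ for the concatenation and put
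$$uE=\{uz:z\in E\},\qquad u^{-1}E=\{z:uz\in E\},\qquad [u]=u\Omega .$$
The sets $[u]$ are the *finite histories*, and $\omega^t$ is the one of length $t$ that contains $\omega$. They generate the algebra $\mathcal F$ of clopen sets. A *universal hypothesis* is a closed set. It asserts that no finite history from a certain list will occur.

A *view* is a finitely additive probability $P$ on $\mathcal B$. A *process* is a σ-additive one. Posteriors on histories of probability zero are set to 0. By compactness, each view agrees on $\mathcal F$ with exactly one process $\mu$, which we call its *forecast*. The *defect* of $P$ is
$$\delta(P)=\sup_{E\in\mathcal B}|P(E)-\mu(E)| .$$
Thus $P$ is σ-additive if and only if $\delta(P)=0$.

### 2.2. Two Axioms of Induction

> **Definition 1.** A view $P$ is *decisive* if for every universal hypothesis $E$ and every $\varepsilon>0$,
> $$P\{\omega:\varepsilon<P(E\mid\omega^t)<1-\varepsilon\}\to0\quad\text{as }t\to\infty. \tag{1}$$

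For a deterministic law $E=\{\omega\}$ of positive probability, (1) says that $P(\{\omega\}\mid\omega^t)\to1$. This is the conjunction of Humean and Goodmanian induction in Pomatto and Sandroni (2018). Definition 1 extends it to all universal hypotheses.

> **Definition 2.** A view $P$ is *uniform* if for every universal hypothesis $E$ and all words $u,v$,
> $$\sum_{|w|=t}\min\{P[uw],P[vw]\}\,\bigl|P(uE\mid[uw])-P(vE\mid[vw])\bigr|\to0\quad\text{as }t\to\infty. \tag{2}$$

Here $u$ and $v$ are two possible pasts, $E$ is a hypothesis about what follows, and $w$ is the evidence gathered since. The weights confine the requirement to evidence that Ann finds plausible after both pasts. She may let the past affect her conclusions for as long as she likes. She may also remain in doubt forever, provided that she comes to doubt equally in both cases.

Both conditions are unchanged when $E$ is replaced by its complement. We may therefore use open sets in place of closed ones.

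### 2.3. Forgetfulness and the Independence Theorem

> **Definition 3.** A Borel set $G$ is a *record* if $uz\in G$ and $vz\in G$ imply $u=v$. For a process $\mu$, let $r(\mu)$ be the largest probability of a countable union of records. The process is *forgetful* if $r(\mu)=0$.

The largest probability is attained, since a countable union of such unions is again one. If a path is known to lie in a given record, any undated tail of it reveals how many outcomes are missing and what they were.

A single path is a record exactly when it is not eventually periodic. So the process that prints the binary digits of π is not forgetful. The usual stochastic models are.

> **Remark 1.** The following processes are forgetful:
> (a) stationary processes;
> (b) time-homogeneous Markov and hidden Markov chains with finitely many states and any initial distribution;
> (c) independent trials with chances $p_t$ such that $\sum_t\min\{p_t,1-p_t\}=\infty$;
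> (d) σ-additive mixtures, countable or not, of forgetful processes, and processes absolutely continuous with respect to a forgetful one.

For these processes, neither axiom implies the other, and neither alone places any bound on the defect.

> **The Independence Theorem.** Every forgetful process is the forecast of a view that is decisive but not uniform, and of a view that is uniform but not decisive. Both can be chosen with defect 1.

The first view is of the kind found by Pomatto et al. (2014). The second is a stochastic version of Goodman's "grue." The world follows the forecast until a date drawn from a fair lottery on the positive integers, and then switches to a fixed path.

## 3. The Axiomatization of σ-Additivity

> **The Stochastic Structure Theorem.** Let $\mu$ be a process.
> (i) If $\mu$ is forgetful, a view with forecast $\mu$ is σ-additive on $\mathcal B$ if and only if it is decisive and uniform.
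> (ii) In general, the maximum of $\delta(P)$ over the decisive and uniform views with forecast $\mu$ exists and equals $r(\mu)$. Hence the equivalence in (i) fails for every process that is not forgetful.

Deterministic laws can be records. They cause no difficulty when Ann gives them positive probability, as Pomatto and Sandroni assume.

> **Corollary 1.** Let $A$ be a countable set of paths with $P(\{\omega\})>0$ for each $\omega\in A$. Suppose that the forecast of $P$ is a mixture of a process concentrated on $A$ and a forgetful process. Then $P$ is σ-additive on $\mathcal B$ if and only if it is decisive and uniform.

A simple case shows how the axioms interact. Suppose Ann is sure that a run of 1s will end, and also sure, for each date, that it will outlast that date. If she is decisive, she becomes sure that its length is even or sure that it is odd. An inquiry opened one day later receives the same evidence, an endless string of 1s. Uniformity requires the same conclusion about the remaining length of the run. Coherence requires the opposite conclusion.

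Every failure of σ-additivity resembles this example. Ann gives some probability to a verifiable event occurring later than any specified date. The proof considers a parity of the data observed up to that event. Two difficulties arise.

First, changing the beginning of a path may change when the event occurs. We therefore cut paths into blocks, in such a way that typical paths with a common tail eventually have the same blocks, and we move the event to a block boundary.

Second, a particular parity may be predictable. We therefore give each block a random sign. Under forgetfulness, almost every choice of signs produces a parity on which uniform inference cannot favor either answer. Eventually periodic paths are treated separately, as in the example.

## 4. The Extent of Skepticism

We now ask how much doubt a uniform view must retain. Allow Ann to choose any countable list of Borel questions. They may include questions that no observation settles, such as whether the path is computable. An opponent then names a universal hypothesis. Ann guesses its truth value after learning the answers to finitely many questions on her list.

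> **Definition 4.** The *irreducible error* of $P$ is
> $$s(P)=\inf_{\mathcal G}\ \sup_{E\text{ closed}}\ \inf_{F\in\mathcal G}P(E\triangle F),$$
> where $\mathcal G$ ranges over the countable subalgebras of $\mathcal B$.

> **The Skepticism Theorem.** Every view satisfies $s(P)\le\delta(P)/2$. Every uniform view with forecast $\mu$ satisfies $s(P)\ge(\delta(P)-r(\mu))/2$. In particular, a uniform view with a forgetful forecast has
> $$s(P)=\delta(P)/2 .$$

Suppose such a view has defect 1. Whatever countable source of evidence Ann is given, there are universal hypotheses on which she expects to do barely better than a coin toss.

## 5. Symmetry, Merging, and de Finetti

For views $P$ and $Q$, write $Q\ll P$ if $P(E_n)\to0$ implies $Q(E_n)\to0$. A view $P$ has the *Blackwell-Dubins property* if, for every $Q\ll P$, the distance $\sup_{E\in\mathcal B}|P(E\mid\omega^t)-Q(E\mid\omega^t)|$ tends to 0 in $Q$-probability. The name refers to Blackwell and Dubins (1962). The next result is from Pomatto et al. (2014, theorems 7 and 8) and rests on Plachky (1976).

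> **Proposition 1.** A view $P$ has the Blackwell-Dubins property if and only if $\inf_{F\in\mathcal F}P(E\triangle F)=0$ for every $E\in\mathcal B$.

Those authors show that the property is strictly weaker than σ-additivity. The gap closes under the symmetries most often used to model induction. A view is *stationary* if $P\circ S^{-1}=P$ on $\mathcal B$. It is *exchangeable* if it is invariant on $\mathcal B$ under every permutation of finitely many dates.

> **The Symmetry Theorem.** Suppose that one of the following holds:
> (a) $P$ is stationary;
> (b) $P\circ S^{-1}\ll P$, and the forecast of $P$ is forgetful;
> (c) $P$ is exchangeable, and each of the two constant paths $\omega$ satisfies $P(\omega^t)\to0$ or $P(\{\omega\})>0$.
>
> Then σ-additivity, the Blackwell-Dubins property, and decisiveness are equivalent for $P$.

De Finetti (1972) grounded induction in exchangeability and rejected σ-additivity. Under (c), an agent who is exchangeable and merely finitely additive must expect permanent doubt about some universal hypothesis.

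The proviso in (c) cannot be dropped. A free ultrafilter on the paths "1 until date $t$, then 0" defines a two-valued view that is exchangeable and decisive but not σ-additive.

## 6. Extensions

Our answer to the problem of Pomatto and Sandroni rests on a particular reading of induction. The axioms range over all universal hypotheses, where theirs refer to a fixed list of laws. This is why the conclusion reaches every Borel set. We make no claim that merging with a fixed list of stochastic laws implies σ-additivity.

The proof uses the finiteness of the set of outcomes, notably to obtain a σ-additive forecast and to ensure that a tail has finitely many pasts of each length. We leave infinite outcome spaces open. We also do not establish the formula $s(P)=\delta(P)/2$ for stationary views that are not uniform.

## Appendix

### Preliminaries

Fix a view $P$ with forecast $\mu$. The terms "null" and "a.e." refer to $\mu$ unless another measure is named.

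For $E\in\mathcal B$, the set function $F\mapsto P(E\cap F)$ on $\mathcal F$ is bounded by $\mu$. So there is a Borel function $V_E:\Omega\to[0,1]$, unique a.e., with
$$P(E\cap F)=\int_FV_E\,d\mu\qquad(F\in\mathcal F).$$
By martingale convergence, $P(E\mid\omega^t)\to V_E(\omega)$ a.e. We call $V_E$ the *verdict* on $E$. By uniqueness, verdicts are finitely additive in $E$, and
$$V_F=1_F,\qquad V_{E\cap F}=1_FV_E\quad\text{a.e.}\qquad(F\in\mathcal F). \tag{A1}$$
In particular, $V_U=1$ a.e. on an open set $U$. Taking complements and using the outer regularity of $\mu$, we get
$$\delta(P)=\sup_{U\text{ open}}\bigl(P(U)-\mu(U)\bigr)=\sup_{U\text{ open}}\int_{\Omega\setminus U}V_U\,d\mu. \tag{A2}$$
For $K\in\mathcal B$, let $P_K(E)=\int_KV_E\,d\mu$. This is finitely additive in $E$ and additive in $K$, and $P_\Omega=P$.

Let $\mu_u(B)=\mu(uB)$, and let $m_{u,v}$ be the greatest measure below both $\mu_u$ and $\mu_v$.

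**Lemma 1.** Let $E\in\mathcal B$.

(a) The following are equivalent: (1) holds for all $\varepsilon$; $V_E\in\{0,1\}$ a.e.; $\inf_{F\in\mathcal F}P(E\triangle F)=0$.

(b) For words $u,v$, the following are equivalent: (2) holds; $V_{uE}(uz)=V_{vE}(vz)$ for $m_{u,v}$-a.e. $z$; there is a null set $N$ such that this equality holds whenever $uz,vz\notin N$.

*Proof.* (a) The event in (1) lies in $\mathcal F$, so its probability may be computed under $\mu$. The first equivalence then follows from the convergence of posteriors to $V_E$. Next,
$$P(E\triangle F)=\int_{\Omega\setminus F}V_E\,d\mu+\int_F(1-V_E)\,d\mu .$$
Clopen sets approximate $\{V_E>1/2\}$ under $\mu$, so the infimum equals $\int\min\{V_E,1-V_E\}\,d\mu$.

(b) Let $g_u,g_v$ be the densities of $\mu_u,\mu_v$ with respect to $\lambda=\mu_u+\mu_v$. Write the sum in (2) as an integral over $z$ against $\lambda$, with $w$ the first $t$ outcomes of $z$. The weight $\min\{\mu_u[w],\mu_v[w]\}/\lambda[w]$ converges $\lambda$-a.e. to $\min\{g_u,g_v\}$. Where this limit is positive, both posteriors converge $\lambda$-a.e. to their verdicts. By bounded convergence, the sum tends to
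$$\int|V_{uE}(uz)-V_{vE}(vz)|\,dm_{u,v}(z).$$
This gives the first equivalence. A set is $m_{u,v}$-null exactly when it is the union of a $\mu_u$-null set $B_1$ and a $\mu_v$-null set $B_2$. Given these sets, take $N=uB_1\cup vB_2$. Given $N$, take $B_1=u^{-1}N$ and $B_2=v^{-1}N$. QED

### Proof of the Skepticism Theorem

To cover exchangeability later, we work in slightly greater generality. Fix an equivalence relation $\approx$ on words such that $u\approx v$ implies $uw\approx vw$. **Until the end of lemma 7, assume only that (2) holds for pairs $u\approx v$.**

Call a Borel set $G$ a *$\approx$-record* if $uz,vz\in G$ and $u\approx v$ imply $u=v$. Let $R$ be a countable union of $\approx$-records of maximal measure. Every $\approx$-record disjoint from $R$ is then null. When all words are equivalent, $\mu(R)=r(\mu)$. Let $\Pi$ be the countable set of eventually periodic paths.

A *parsing* is a sequence of locally constant maps $b_1,b_2,\dots$, each assigning to every path a prefix of that path. Put $\rho_0\omega=\omega$, and define $\rho_j$ by
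$$\rho_{j-1}\omega=b_j(\rho_{j-1}\omega)\,\rho_j\omega .$$
The word $b_j(\rho_{j-1}\omega)$ is the $j$th *block* of $\omega$. Let $a_j(\omega)$ be the concatenation of the first $j$ blocks, so that $\omega=a_j(\omega)\rho_j\omega$.

Each $a_j$ is locally constant and takes finitely many values. Hence $\rho_j$ is continuous, open, and finite-to-one, and it maps clopen sets to clopen sets. If $\rho_j\omega=\rho_j\omega'$, then all later blocks and remainders of $\omega$ and $\omega'$ agree.

**Lemma 2.** There are a parsing and a null set $N_0$ such that, whenever $uz\notin N_0\cup\Pi$, we have $a_j(uz)=u\,a_j(z)$ for all large $j$.

*Proof.* Let $\lambda$ be the restriction of $\sum_{n\ge0}2^{-n-1}\mu\circ S^{-n}$ to $\Omega\setminus\Pi$. Suppose that $b_1,\dots,b_j$ have been chosen and that $|a_j|\le M$. Then $\rho_jz=S^kz$ and $\rho_jSz=S^{k'}z$ for some $k,k'\in\{0,\dots,M+1\}$ depending on $z$. Choose $L$ with
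$$\frac{L-M}{L+M+2}>1-2^{-j-1}.$$
For $z\notin\Pi$, the paths $z,Sz,\dots,S^{L+M+1}z$ are distinct. Choose $\ell$ so large that their prefixes of length $\ell$ are distinct for all $z$ outside a set of $\lambda$-measure less than $2^{-j-1}$.

Take a linear order on the words of length $\ell$. For a path $y$, let $n\in\{0,\dots,L\}$ be the first index that minimizes the length-$\ell$ prefix of $S^ny$. Let $b_{j+1}(y)$ consist of the first $n$ outcomes of $y$.

Now draw the order uniformly at random, and fix a $z$ whose $L+M+2$ prefixes are distinct. With probability $(L-M)/(L+M+2)$, the least prefix has its index in $\{M+1,\dots,L\}$. That index lies in both windows $\{k,\dots,k+L\}$ and $\{k',\dots,k'+L\}$, so $\rho_{j+1}z=\rho_{j+1}Sz$. By averaging, some order satisfies
$$\lambda\{z:\rho_{j+1}z\ne\rho_{j+1}Sz\}<2^{-j}.$$
Use that order to define $b_{j+1}$.

The set $B$ of $z\notin\Pi$ with $\rho_jz\ne\rho_jSz$ for all $j$ is $\lambda$-null. So $N_0=\bigcup_{n\ge0}S^{-n}B$ is null. If $uz\notin N_0\cup\Pi$, then $\rho_j(uz)=\rho_jz$ for large $j$. Hence $a_j(uz)\rho_jz=u\,a_j(z)\rho_jz$. The two prefixes have equal length, because $uz\notin\Pi$. QED

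Fix this parsing. Write $\omega\sim_j\omega'$ if $\rho_j\omega=\rho_j\omega'$ and $a_j(\omega)\approx a_j(\omega')$. These Borel equivalence relations have finite classes and increase with $j$. Let $\sim$ be their union. By lemma 2,
$$u\approx v\ \text{ and }\ uz,vz\notin N_0\cup\Pi\quad\Longrightarrow\quad uz\sim vz. \tag{A3}$$

Let $\Xi$ be the group of maps $\xi$ from pairs (positive integer, word) to $\{-1,1\}$, under pointwise multiplication. Give it the measure under which all signs are independent and fair. Put
$$h_j^\xi(\omega)=\prod_{i=1}^j\xi\bigl(i,b_i(\rho_{i-1}\omega)\bigr).$$
Call a bounded Borel function $g$ *$\xi$-covariant on $K$* if, after a null set is removed from $K$, we have $g(\omega)h_j^\xi(\omega)=g(\omega')h_j^\xi(\omega')$ for all $j$ and all $\omega\sim_j\omega'$ in $K$.

**Lemma 3.** Let $K$ be a Borel set disjoint from $R\cup\Pi$. For almost every $\xi$, every function that is $\xi$-covariant on $K$ vanishes a.e. on $K$.

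*Proof.* Assume $\mu(K)>0$, and let $\nu=\mu(\cdot\mid K)$. Let $\mathsf E_j$ denote conditional expectation under $\nu$, given $\rho_j$ and the $\approx$-class of $a_j$. Take a regular conditional distribution of the finitely valued map $a_j$ given these data. Let $p_j(\omega)$ be the probability that it assigns, at $\omega$, to the value $a_j(\omega)$.

The map $a_j$ is injective on each $\sim_j$-class. Therefore $p_j$ sums to at most 1 over each class, and for bounded Borel $g$,
$$\mathsf E_jg(\omega)=\sum_{\omega'\sim_j\omega}p_j(\omega')g(\omega')\qquad\nu\text{-a.e.}$$
Applying $\mathsf E_{j+1}=\mathsf E_{j+1}\mathsf E_j$ to the indicators of the level sets of $a_{j+1}$ gives
$$p_{j+1}(\omega)=p_j(\omega)\sum_{\omega'\sim_j\omega}p_{j+1}(\omega')\le p_j(\omega)\qquad\nu\text{-a.e.}$$

We claim that $p_j\to0$ $\nu$-a.e. For $\eta>0$, let $D=\{\omega\in K\setminus N_0:\inf_jp_j(\omega)>\eta\}$. Any finite subset of a $\sim$-class lies in one $\sim_j$-class. So each $\sim$-class has at most $1/\eta$ points in $D$. Divide $D$ into finitely many pieces according to lexicographic rank among these points. The pieces are Borel, since equivalent paths are related by one of the countably many maps $uz\mapsto vz$.

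If $uz$ and $vz$ lie in one piece and $u\approx v$, then (A3) gives $uz=vz$. Since this path is not in $\Pi$, we get $u=v$. Each piece is thus a $\approx$-record disjoint from $R$, and so it is null. This proves the claim.

Distinct members of a $\sim_j$-class differ in one of their first $j$ blocks. Their signs $h_j^\xi$ are therefore orthonormal as functions of $\xi$. For $F\in\mathcal F$, it follows that
$$\int_\Xi\bigl\|\mathsf E_j(1_Fh_j^\xi)\bigr\|_{L^2(\nu)}^2\,d\xi\le\int\sum_{\omega'\sim_j\omega}p_j(\omega')^2\,d\nu(\omega)=\int p_j\,d\nu\to0 .$$
By Fatou's lemma and the countability of $\mathcal F$, almost every $\xi$ satisfies $\liminf_j\|\mathsf E_j(1_Fh_j^\xi)\|_{L^2(\nu)}=0$ for all $F\in\mathcal F$.

Fix such a $\xi$, and let $g$ be $\xi$-covariant on $K$. Then $\mathsf E_j(gh_j^\xi)=gh_j^\xi$ $\nu$-a.e., so
$$\Bigl|\int_Fg\,d\nu\Bigr|=\Bigl|\int gh_j^\xi\;\mathsf E_j(1_Fh_j^\xi)\,d\nu\Bigr|\le\|g\|_\infty\bigl\|\mathsf E_j(1_Fh_j^\xi)\bigr\|_{L^2(\nu)} .$$
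Hence $\int_Fg\,d\nu=0$ for all $F\in\mathcal F$, and $g=0$ $\nu$-a.e. QED

Now fix a countable algebra $\mathcal G\subseteq\mathcal B$. A *signing* of an open set $W$ is a function that is locally constant on $W$, takes the values $\pm1$ there, and is 0 elsewhere.

**Lemma 4.** Let $Q$ be a finite, nonnegative, finitely additive measure on $\mathcal B$. Suppose that there is an uncountable family of signings $f_\alpha$ of $W$ with $\int f_\alpha f_\beta\,dQ=0$ for $\alpha\ne\beta$. Then some open $H$ satisfies $Q(H\triangle F)\ge Q(W)/2$ for all $F\in\mathcal G$.

*Proof.* Assume $Q(W)>0$. The form $\int fg\,dQ$ is a semi-inner product on simple functions, and each $f_\alpha$ has squared norm $Q(W)$. By Bessel's inequality, each $1_F$ is orthogonal to all but countably many $f_\alpha$. Choose $f_\alpha$ orthogonal to $1_F$ for every $F\in\mathcal G$.

Put $H=\{f_\alpha=1\}$ and $H'=\{f_\alpha=-1\}$. Then $Q(H\cap F)=Q(H'\cap F)$ for all $F\in\mathcal G$, including $F=\Omega$. Therefore
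$$Q(H\triangle F)\ge Q(H\setminus F)+Q(H'\cap F)=Q(H)=Q(W)/2 .$$
QED

**Lemma 5.** Let $U$ be open and $\varepsilon>0$. There are open sets $W$ and $H$ with $\mu(W)<\varepsilon$ such that, for $K=\Omega\setminus(U\cup W\cup R\cup\Pi)$,
$$P_K(H\triangle F)\ge P_K(U)/2\qquad(F\in\mathcal G).$$

*Proof.* Write $U$ as the union of an increasing sequence of clopen sets $C_n$. For fixed $k$, the open sets $\rho_k^{-1}\rho_k(U\setminus C_n)$ decrease to the empty set as $n\to\infty$, because $\rho_k$ has finite fibers. Choose $n_1<n_2<\cdots$ such that $\rho_k^{-1}\rho_k(U\setminus C_{n_k})$ has measure less than $\varepsilon2^{-k}$. Put
$$W_k=\rho_k^{-1}\rho_k(C_{n_{k+1}}\setminus C_{n_k}),\qquad W=\bigcup_{k\ge1}W_k .$$
Each $W_k$ is clopen, and membership in it depends only on $\rho_k$. Also $\mu(W)<\varepsilon$ and $U\subseteq C_{n_1}\cup W$. By (A1), $P_K(C_{n_1})=0$. Hence $P_K(W)\ge P_K(U)$.

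For $\omega\in W$, let $k(\omega)$ be the least $k$ with $\omega\in W_k$, and set $f^\xi(\omega)=h^\xi_{k(\omega)}(\omega)$. Set $f^\xi=0$ off $W$. Each $f^\xi$ is a signing of $W$, and $f^\xi f^{\xi'}=f^{\xi\xi'}$.

Fix $\xi$, and let $H_\pm=\{f^\xi=\pm1\}$. We show that $g=V_{H_+}-V_{H_-}$ is $\xi$-covariant on $K$. Take two lists of words $(u_1,\dots,u_j)$ and $(v_1,\dots,v_j)$ whose concatenations $u,v$ satisfy $u\approx v$. Let $Z$ be the clopen set of paths $z$ such that:

- the first $j$ blocks of $uz$ are $u_1,\dots,u_j$;
- the first $j$ blocks of $vz$ are $v_1,\dots,v_j$;
- neither $uz$ nor $vz$ belongs to $W_1\cup\dots\cup W_j$.

For $z\in Z$ we have $\rho_j(uz)=z=\rho_j(vz)$. The two paths therefore belong to the same sets $W_k$ and have the same blocks after the $j$th. Consequently,
$$f^\xi(vz)=\chi f^\xi(uz)\quad(z\in Z),\qquad\text{where }\chi=\prod_{i\le j}\xi(i,u_i)\xi(i,v_i).$$
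The open sets $E_\pm=Z\cap u^{-1}H_\pm$ thus satisfy $uE_\pm=H_\pm\cap uZ$ and $vE_\pm=\{f^\xi=\pm\chi\}\cap vZ$. By (A1) and lemma 1(b), $g(vz)=\chi g(uz)$ for all $z\in Z$ such that $uz$ and $vz$ avoid a certain null set.

There are countably many pairs of lists. Every pair $\omega\sim_j\omega'$ in $K$ arises from one of them, with $\chi=h_j^\xi(\omega)h_j^\xi(\omega')$. So $g$ is $\xi$-covariant on $K$.

The set $K$ does not depend on $\xi$. By lemma 3, there is a set $\Xi_0$ of full measure on which
$$\int f^\xi\,dP_K=\int_Kg\,d\mu=0 .$$
By Zorn's lemma, take a maximal set $X\subseteq\Xi$ such that $\xi\xi'\in\Xi_0$ for all distinct $\xi,\xi'\in X$. If $X$ were countable, $\bigcap_{\xi\in X}\xi\Xi_0$ would have full measure and would contain a point outside $X$, contrary to maximality. So $X$ is uncountable, and the signings $f^\xi$ for $\xi\in X$ are pairwise orthogonal under $P_K$. Apply lemma 4. QED

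**Lemma 6.** Let $x\notin R$ and $\mu(\{x\})>0$, and put $Q=P_{\{x\}}$. Some open $H$ satisfies $Q(H\triangle F)\ge Q(\Omega\setminus\{x\})/2$ for all $F\in\mathcal G$.

*Proof.* The set $\{x\}$ is not a $\approx$-record. So $x=uz=vz$ with $u\approx v$ and $u\ne v$. We may assume that $v=uc$ for a nonempty word $c$, and then $z=ccc\cdots$.

For $y\ne z$, let $n(y)$ be the largest $n\ge0$ such that $y$ begins with $n$ copies of $c$. For $B\subseteq\mathbb N=\{0,1,\dots\}$, the set $E_B=\{y\ne z:n(y)\in B\}$ is open. Let $m(B)=Q(uE_B)$. We have $vE_B=uE_{B+1}$, and $x$ lies in no null set. So lemma 1(b) gives $m(B)=m(B+1)$. Thus $m$ is a finite, translation-invariant, finitely additive measure on $\mathbb N$, and it vanishes on finite sets.

For $J\subseteq\mathbb N$, let $w_J(n)=\prod_{i\in J}(-1)^{n_i}$, where $n=\sum_in_i2^i$ is the binary expansion. If $i\in J$, then $w_J$ sums to zero over every interval $[k2^{i+1},(k+1)2^{i+1})$. Its sums over arbitrary intervals are therefore bounded. By invariance, for nonempty $J$,
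$$\int w_J\,dm=\lim_{T\to\infty}\int\frac1T\sum_{t<T}w_J(n+t)\,dm(n)=0 .$$
Since $w_Jw_{J'}=w_{J\triangle J'}$, the functions $uy\mapsto w_J(n(y))$ define uncountably many $Q$-orthogonal signings of $W=[u]\setminus\{x\}$. By (A1), $Q(W)=Q(\Omega\setminus\{x\})$. Apply lemma 4. QED

**Lemma 7.** For every open $U$,
$$\sup_{H\text{ open}}\ \inf_{F\in\mathcal G}P(H\triangle F)\ge\frac12\int_{\Omega\setminus(U\cup R)}V_U\,d\mu. \tag{A4}$$

*Proof.* Fix $\varepsilon>0$, and obtain $K$ and an open set $H_0$ from lemma 5. Choose paths $x_1,\dots,x_n$ of positive measure in the countable set $\Pi\setminus(U\cup R)$ that carry all but $\varepsilon$ of its measure. Let $H_i$ be given by lemma 6 for $x_i$. Choose disjoint finite histories $O_i\ni x_i$ whose union $O$ satisfies $\mu(O\setminus\{x_1,\dots,x_n\})<\varepsilon$. Then
$$H=(H_0\setminus O)\cup\bigcup_i(H_i\cap O_i)$$
is open. By (A1), $P_K(O)<\varepsilon$, and $P_{\{x_i\}}$ is concentrated on $O_i$. So for every $F\in\mathcal G$,
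$$\begin{aligned}P(H\triangle F)&\ge P_K(H_0\triangle F)-\varepsilon+\sum_iP_{\{x_i\}}(H_i\triangle F)\\&\ge\frac12\int_{K\cup\{x_1,\dots,x_n\}}V_U\,d\mu-\varepsilon .\end{aligned}$$
The domain of integration covers $\Omega\setminus(U\cup R)$ up to measure $2\varepsilon$. Let $\varepsilon\to0$. QED

We can now prove the theorem. For the lower bound, take all words to be equivalent. The right side of (A4) is at least $(P(U)-\mu(U)-r(\mu))/2$. The left side is unchanged if $H$ ranges over closed sets. Take the supremum over $U$, using (A2), and then the infimum over $\mathcal G$.

For the upper bound, let $P$ be any view and write $\delta=\delta(P)$. By (A2), there are open sets $B_n$ with $P(B_n)-\mu(B_n)>\delta-1/n$. Removing a clopen subset does not change this difference, so we may assume $\mu(B_n)<1/n$. Then $P(B_n)\le\delta+1/n$. If $D$ is disjoint from $B_n$, the inequality $P(D\cup B_n)-\mu(D\cup B_n)\le\delta$ gives $P(D)\le\mu(D)+1/n$.

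Let $\mathcal G$ be generated by $\mathcal F$ and the sets $B_n$. Given $E\in\mathcal B$, choose $F\in\mathcal F$ with $\mu(E\triangle F)<1/n$. One of the sets $F\cup B_n$ and $F\setminus B_n$ differs from $E$ with $P$-probability at most $2/n+P(B_n)/2$. Letting $n\to\infty$ gives $s(P)\le\delta/2$. QED

### Proof of the Stochastic Structure Theorem and Corollary 1

If $P$ is σ-additive, then $V_E=1_E$ a.e. for every $E$. Both axioms follow from lemma 1.

Conversely, let $P$ be decisive, and suppose that (2) holds for $u\approx v$. By lemma 1(a), the left side of (A4) is zero for $\mathcal G=\mathcal F$. So $V_U=0$ a.e. outside $U\cup R$, for every open $U$.

Let $A_P$ be the countable set of paths $x$ with $P(\{x\})>0$. For such a path, $V_{\{x\}}$ vanishes a.e. off $x$ and has positive integral. Hence $\mu(\{x\})>0$, and decisiveness gives $V_{\{x\}}(x)=1$. So $V_U(x)=0$ if $x\notin U$. Now (A2) yields
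$$\delta(P)\le\mu(R\setminus A_P). \tag{A5}$$
With all words equivalent, this proves part (i), corollary 1, and the bound $\delta(P)\le r(\mu)$ in part (ii). It remains to attain that bound for a given $\mu$.

*An auxiliary map.* A *rewriting* is a map $\varphi:[u]\to[v]$ of the form $uz\mapsto vz$. Enumerate the rewritings, and write $\varphi(E)$ for the image of $E\cap[u]$. Let $\lambda$ be the sum, with positive summable weights, of the images of $\mu$ under all rewritings, with $\mu$ restricted to the domain of each. The preimage of a $\lambda$-null set under any rewriting, including the identity, is then null.

The *class* of a path is the set of its images under rewritings. The classes are countable and dense, and they partition $\Omega$. There are uncountably many, so some class $D$ is null.

Since $D$ is dense, $F\cap D\mapsto F$ defines a Boolean homomorphism from $\{F\cap D:F\in\mathcal F\}$ into the measure algebra of $\lambda$, which is complete. By Sikorski (1948), a homomorphism from a subalgebra of a Boolean algebra into a complete Boolean algebra extends to the whole algebra. Extend ours to all subsets of $D$. For $E\in\mathcal B$, let $T_0E$ be a Borel representative of the image of $E\cap D$. Up to $\lambda$-null sets, $T_0$ preserves finite Boolean operations, fixes clopen sets, and satisfies $T_0D=\Omega$.

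*The view.* Let $G_1,G_2,\dots$ be records whose union has measure $r(\mu)$. Remove from each $G_n$ the classes that meet an earlier $G_i$, and let $G$ be the union of what remains. Then $G$ is a record. The union $R'$ of the classes that meet $G$ is Borel, and $\mu(R')\ge r(\mu)$.

For $\omega\in R'$, let $\varphi_\omega$ be the first rewriting that sends $\omega$ into $G$. Define
$$TE=(E\setminus R')\cup\{\omega\in R':\varphi_\omega(\omega)\in T_0(\varphi_\omega(E))\}.$$
The choice $\varphi_\omega$ is constant on each of countably many Borel pieces of $R'$. Each rewriting is a homeomorphism between clopen sets. Arguing piece by piece, we see that $T$ preserves finite Boolean operations and fixes clopen sets, up to null sets.

So $P(E)=\mu(TE)$ is a view with forecast $\mu$ and verdicts $V_E=1_{TE}$. It is decisive by lemma 1(a). A rewriting with range $[v]$ satisfies $\varphi(D)=D\cap[v]$, so $TD$ contains almost all of $R'$. Hence $\delta(P)\ge P(D)-\mu(D)\ge r(\mu)$.

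*Uniformity.* Fix $u,v,E$, and let $\omega=uz$ and $\omega'=vz$. Either both paths lie in $R'$ or neither does. If neither does, then $1_{T(uE)}(\omega)=1_E(z)=1_{T(vE)}(\omega')$.

If both do, write $z=wz_0$, with $w$ so long that $\varphi_\omega$ is defined on $[uw]$ and $\varphi_{\omega'}$ on $[vw]$. There are words $e,e'$ with $\varphi_\omega(uwy)=ey$ and $\varphi_{\omega'}(vwy)=e'y$ for all $y$. Since $ez_0$ and $e'z_0$ belong to the record $G$, we have $e=e'$. Therefore
$$\varphi_\omega(uE)\cap[e]=e(w^{-1}E)=\varphi_{\omega'}(vE)\cap[e].$$
So $T_0(\varphi_\omega(uE))$ and $T_0(\varphi_{\omega'}(vE))$ agree on $[e]$ outside a $\lambda$-null set. Only countably many such exceptional sets arise. The paths $\omega$ for which $\varphi_\omega(\omega)$ lies in one of them form a null set. Outside it, $\omega\in T(uE)$ if and only if $\omega'\in T(vE)$. By lemma 1(b), $P$ is uniform. QED

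### Proof of the Independence Theorem

Let $\mu$ be forgetful, and keep $D$ and $T_0$ from the last proof. The view $E\mapsto\mu(T_0E)$ has forecast $\mu$ and verdicts $1_{T_0E}$, and it gives probability 1 to $D$. So it is decisive and has defect 1. By the Stochastic Structure Theorem, it is not uniform.

For the second view, fix $y\in D$ and a Banach limit $\operatorname{LIM}$. Let $\psi_t^E(\omega)=1_E(\omega_1\cdots\omega_ty)$, and put
$$P(E)=\operatorname{LIM}_t\int\psi_t^E\,d\mu .$$
This view has forecast $\mu$, and $P(D)=1$. The identity
$$\int gV_E\,d\mu=\operatorname{LIM}_t\int g\psi_t^E\,d\mu$$
holds for indicators $g$ of clopen sets. By linearity and density it holds for all $g\in L^1(\mu)$.

We have $\psi^{uE}_{t+|u|}(uz)=\psi^E_t(z)$ and $m_{u,v}\le\mu_u$. The shift invariance of $\operatorname{LIM}$ therefore gives, for every $B\in\mathcal B$,
$$\int_BV_{uE}(uz)\,dm_{u,v}(z)=\operatorname{LIM}_t\int_B\psi_t^E\,dm_{u,v}.$$
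The same formula holds with $V_{vE}(vz)$ on the left. By lemma 1(b), $P$ is uniform. Its defect is 1, so it is not decisive. QED

### Proof of the Symmetry Theorem

By proposition 1 and lemma 1(a), σ-additivity implies the Blackwell-Dubins property, which implies decisiveness. Let $P$ be decisive. We show that it is σ-additive. By remark 1, case (a) is contained in case (b).

*Case (b).* Let $E$ be closed, and choose $F_n\in\mathcal F$ with $P(E\triangle F_n)\to0$. Iterating the hypothesis gives $P\circ S^{-k}\ll P$ for all $k$. So for every word $u$,
$$\int|V_{uE}-1_{uF_n}|\,d\mu=P(uE\triangle uF_n)\le P\bigl(S^{-|u|}(E\triangle F_n)\bigr)\to0 .$$
Given $u$ and $v$, pass to a subsequence along which $1_{uF_n}\to V_{uE}$ and $1_{vF_n}\to V_{vE}$ outside a null set. Since $1_{uF_n}(uz)=1_{vF_n}(vz)$, lemma 1(b) shows that $P$ is uniform. The Stochastic Structure Theorem applies.

*Case (c).* Let $u\approx v$ mean that $v$ is a rearrangement of $u$. By exchangeability, every term in (2) vanishes for such pairs. So (A5) holds.

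Let $G$ be a $\approx$-record, and let $\mu_\theta$ be the law of independent trials with chance $\theta\in(0,1)$. If $\mu_\theta(G)>0$, some word $w$ satisfies $\mu_\theta(G\mid[w])>1-\theta(1-\theta)$. Swapping the two outcomes after $w$ preserves $\mu_\theta(\cdot\mid[w])$ and changes the path with probability $2\theta(1-\theta)$. Hence some $z$ has both $w01z$ and $w10z$ in $G$, a contradiction.

By de Finetti's theorem, the exchangeable process $\mu$ is a mixture of the laws $\mu_\theta$, $\theta\in[0,1]$. So $R$ is contained, up to a null set, in the pair of constant paths. By hypothesis, each of these is null or belongs to $A_P$. Now (A5) gives $\delta(P)=0$. QED

### Proof of Other Results in the Text

*Proof of Remark 1.* Let $G$ be a record.

(a) No path in $G$ has $S^n\omega\in G$ for an $n\ge1$. So the sets $S^{-n}G$, $n\ge0$, are disjoint. A stationary process gives them equal probability, which must be zero.

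(b) The underlying chain almost surely reaches a recurrent state. Let $\mu_i$ be the law of the outcomes when the chain starts at a recurrent state $i$. It is absolutely continuous with respect to a stationary process. Each $u^{-1}G$ is a record, so (a) gives $\mu(G)\le\sum_{u,i}\mu_i(u^{-1}G)=0$.

(c) If $\mu(G)>0$, choose $w$ with $\mu(G\mid[w])>3/4$. Choose a finite set $I$ of dates after $|w|$ with $\prod_{t\in I}(p_t^2+(1-p_t)^2)<1/2$. Draw a path from $\mu(\cdot\mid[w])$, and obtain a second path by redrawing the outcomes in $I$ independently. The paths differ with probability above $1/2$, and both lie in $G$ with probability above $1/2$. So $G$ contains two distinct paths that differ at only finitely many dates, which is impossible for a record.

(d) Both operations preserve the property of giving probability zero to every record. QED
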